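\documentclass{article}
\usepackage[letterpaper, margin=0.8in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}

\title{Optimally calibrated ambiguity sets via lattice points in generic convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ambiguity set for a distribution on $d$ points is usually a divergence ball around the empirical distribution of $n$ observations, with a radius taken from asymptotic theory. Since counts lie on a lattice, the true coverage differs from every smooth approximation to it. We determine how small this difference can be made for smooth, positively curved balls: it is $n^{-d/4+o(1)}$ for every $d\ge3$. No smooth Bregman divergence does better, and the likelihood ratio does polynomially worse when $d\ge11$. The optimum is attained by almost every small homogeneous perturbation of a Mahalanobis divergence, simultaneously for all sample sizes, all levels and all true distributions in a compact subset of the open simplex. The proof shows that almost every smooth, positively curved convex body in $\RR^m$ has lattice point discrepancy $O(R^{(m-1)/2+\eps})$ at dilation $R$, uniformly in the center. In the plane this is the exponent $1/2$ conjectured in the Gauss circle problem.
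\end{abstract}

\section{Introduction}

Distributionally robust stochastic optimization (DRSO) protects a decision against all distributions in an ambiguity set. The protection rests on the coverage of that set, the probability that it contains the true distribution.

For a distribution $p$ on $d$ points, Guo, Hong and Yang \cite{GHY} proposed a Bregman ball around the empirical distribution $\hat p_n$. They took its radius from the weighted $\chi^2$ limit of $nD_\phi(p,\hat p_n)$, and left open how the convex generator $\phi$ should be selected. Their limit theorem cannot settle this, because it gives correct limiting coverage for every smooth generator.

At finite $n$ the coverage error has two parts. One is smooth and can be removed by an Edgeworth correction of the radius. The other comes from the lattice on which $\hat p_n$ lives. It oscillates rapidly with the radius and survives every smooth correction. Its size depends on the shape of the ball. For the $L^2$ loss it is at least of order $1/n$, however large $d$ is.

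This leads to two questions:
\begin{itemize}
\item How accurately can a smooth convex ambiguity set be calibrated, uniformly over the unknown distribution?
\item Which generators reach that accuracy?
\end{itemize}

Our results are the following.
\begin{itemize}
\item Almost every homogeneous generator has calibration error $O(n^{-d/4+\eps})$, uniformly in the level and locally uniformly in $p$ (Theorem \ref{upper}). One generator serves for all $n$, and it can be arbitrarily close to a given Mahalanobis generator.
\item The exponent $d/4$ cannot be improved by a homogeneous generator or by a smooth Bregman divergence (Theorem \ref{lower}). For the Kullback--Leibler (KL) and Itakura--Saito divergences $D_\phi(\hat p_n,p)$, the exponent is at most $(d+5)/6$ (Theorem \ref{separable}).
\item The upper bound comes from a lattice point theorem with the best possible exponent, for almost every smooth convex body in every dimension (Theorem \ref{lattice}). We know of no earlier example of a smooth, positively curved body attaining this exponent, even in the plane with a fixed center.
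\end{itemize}

\subsection{Related Work}

\paragraph{Divergence Statistics for Counts.}
For Pearson's statistic, the $\chi^2$ approximation has Kolmogorov error $O(n^{-1+1/d})$ \cite{Yarnold}, and $O(1/n)$ when $d\ge6$ \cite{GU}. For the other power divergences, the bounds of \cite{UZ} and their refinements have exponents below $1$; see the survey in \cite{PU}. The rate $1/n$ is available for smooth test functions \cite{Gaunt} and, up to logarithms, after external randomization \cite{PU}. Higher-order coverage corrections for DRSO are studied in \cite{HL}. The classical justification of such corrections uses Cram\'er's condition, which fails for counts.

\paragraph{Lattice Points in a Given Body.}
For a smooth, positively curved body in $\RR^m$, the discrepancy exponent is at least $(m-1)/2$; see the survey \cite{IKKN}. General upper bounds are well above this: $131/208$ in the plane \cite{Huxley}, and slightly more than $m-2$ in higher dimensions \cite{Guo}.

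\paragraph{Lattice Points in a Random Body.}
The exponent $(m-1)/2$ holds in mean square over centers \cite{Kendall} and over families of ellipsoids \cite{Kelmer}. Such averages allow a different exceptional set at each dilation. For all dilations at once, Jarn\'ik \cite{Jarnik} obtained the exponent $m/2$ for almost all diagonal ellipsoids with $m\ge4$, and Schmidt \cite{Schmidt} obtained it for almost all lattices. G\"otze conjectured $(m-1)/2$ for almost all ellipsoids; see \cite{Kelmer}. We prove the counterpart for generic bodies. The proof combines the classical reduction to exponential sums with the broad--narrow decomposition of Bourgain and Guth \cite{BG}. The additional ingredient is a multilinear estimate in which the average is taken over the shape of the body.

\section{Background}

Throughout, $d\ge3$ and $m=d-1$. We identify a probability vector with its first $m$ coordinates. The set $\K$ is a compact subset of the open simplex with nonempty interior. We write $e(x)=e^{2\pi ix}$, and $X\ll Y$ for $X=O(Y)$.

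\subsection{Bregman Divergence and Homogeneous Generators}

The Bregman divergence of a convex function $\phi$ is $D_\phi(x,p)=\phi(x)-\phi(p)-\langle\nabla\phi(p),x-p\rangle$. We call it \emph{smooth} if $\phi$ is $C^\infty$ with positive definite Hessian on the open simplex. Its small balls are then nearly ellipsoids. Other shapes arise when the generator is applied to the deviation $x-p$.

\begin{definition}
The class $\G$ of \emph{homogeneous generators} consists of the functions $\phi:\RR^m\to[0,\infty)$ that satisfy $\phi(sx)=s^2\phi(x)$ for $s\ge0$ and are $C^\infty$ with positive definite Hessian away from $0$. The associated divergence is $\phi(x-p)=D_\phi(x-p,0)$, and the associated body is $B_\phi=\{\phi\le1\}$.
\end{definition}

Quadratic members of $\G$ give the Mahalanobis divergences. Every smooth, positively curved convex body with $0$ in its interior is some $B_\phi$.

\begin{definition}
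A \emph{random perturbation} of $\phi_0\in\G$ is
\[
\phi_\xi(x)=\phi_0(x)+|x|^2\sum_{\beta}c_\beta\,\xi_\beta\,(x/|x|)^\beta .
\]
The sum is over all multi-indices, and the $\xi_\beta$ are independent and uniform on $[-1,1]$. The constants satisfy $0<c_\beta\le c/\beta!$, with $c$ so small that $\phi_\xi\in\G$ whenever all $|\xi_\beta|\le2$.
\end{definition}

If $\phi_0$ is quadratic, then $B_{\phi_\xi}$ has a real analytic boundary.

\subsection{Smooth Approximations of the Coverage}

Let $\varphi_p$ be the limiting Gaussian density of $\sqrt n(\hat p_n-p)$. There are polynomials $\pi_j(z,p)$ in $z$, with coefficients smooth in $p$, such that $g_{n,p}=\varphi_p\,(1+\sum_{j=1}^dn^{-j/2}\pi_j)$ satisfies
\begin{equation}\label{local}
\sup_{p\in\K}\ \sum_{k\in\ZZ^m}\Big|\PP_p(n\hat p_n=k)-n^{-m/2}g_{n,p}\Big(\frac{k-np}{\sqrt n}\Big)\Big|\ll n^{-d/2}.
\end{equation}
This is the local Edgeworth expansion. It follows from Stirling's series when $|k-np|\le\sqrt n\log n$. Outside that range both terms have negligible total mass, the first by Hoeffding's inequality.

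\begin{definition}
A \emph{regular approximation} is a sequence of functions $G_n(u,p)$, smooth in $u>0$, whose $u$-derivatives of each order are bounded on compact subsets of $(0,\infty)$, uniformly in $n$ and $p\in\K$. The \emph{calibration error} of a divergence $F$ is
\[
\mathcal E_n(F,G)=\sup_{p\in\K}\ \sup_{u>0}\big|\PP_p\big(nF(\hat p_n,p)\le u\big)-G_n(u,p)\big| .
\]
\end{definition}

The weighted $\chi^2$ limit, its Bartlett correction and Edgeworth expansions of any length are all regular approximations.

\subsection{Approximation and Interpolation}

We use stationary and non-stationary phase with parameters \cite[Section 7.7]{Hormander}, and two further results.

\paragraph{Vaaler's Approximation \cite{Vaaler}.}
For $H\ge1$ there are coefficients $a_\ell\ll1/|\ell|$ and $a'_\ell\ll1/H$ such that, for all real $x$,
\[
\Big|\{x\}-\tfrac12-\sum_{1\le|\ell|\le H}a_\ell e(\ell x)\Big|\le\sum_{|\ell|\le H}a'_\ell e(\ell x).
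\]

\paragraph{Kergin Interpolation \cite{Kergin, Micchelli}.}
Given $r$ points in the closed unit ball of $\RR^m$ and $G\in C^r(\RR^m)$, some polynomial of degree less than $r$ agrees with $G$ at these points and has coefficients at most $C(m,r)\|G\|_{C^r}$. The constant does not depend on the points.

\medskip
We also need the stability of a finite measure in terms of its moments.

\begin{proposition}\label{moments}
Let $I_1,\dots,I_K\subset[-C_0,C_0]$ be intervals at mutual distance at least $1/b$, where $b\ge2$. Let $u_i,u_i'\in I_i$ and $\ell_i,\ell_i'\in[M,2M]$, and put $s_j=\sum_i\big(\ell_iu_i^j-\ell_i'(u_i')^j\big)$. There is $C=C(K,C_0)$ such that for every $i$:
\begin{enumerate}
\item[(a)] $|\ell_i-\ell_i'|+M|u_i-u_i'|\le b^C\max_{0\le j<2K}|s_j|$;
\item[(b)] if $\ell_k=\ell_k'$ for all $k$, then $M|u_i-u_i'|\le b^C\max_{0\le j\le K}|s_j|$;
\item[(c)] $|a_i|\le b^C\max_{0\le j<K}|\sum_ka_ku_k^j|$ for all real $a_1,\dots,a_K$.
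\end{enumerate}
\end{proposition}

\begin{proof}
The $s_j$ are the moments of a signed measure. For (a), put $P(u)=\prod_{k\ne i}(u-u_k)(u-u_k')$, so that $|P|\ge b^{-2K}$ on $I_i$. Integrating $(u-u_i')P(u)$ bounds $\ell_i|u_i-u_i'|$. Integrating $P$ then bounds $|\ell_i-\ell_i'|$.

For (b), take $P$ of degree at most $K$ whose derivative has leading coefficient $\pm1$, has its zeros at midpoints of gaps between the intervals, and has the sign of $u_k-u_k'$ on each $I_k$. Then $\sum_k\ell_k(P(u_k)-P(u_k'))\ge(2b)^{-K}M\sum_k|u_k-u_k'|$.

Part (c) is Lagrange interpolation.
\end{proof}

\section{Main Results}

\subsection{Lattice Points in Generic Convex Bodies}

For $\phi\in\G$, a dilation $R\ge1$, a center $\alpha\in\RR^m$ and a smooth weight $g$, put
\[
\Delta(R,\alpha,g)=\sum_{k\in\ZZ^m\cap(\alpha+RB_\phi)}g\Big(\frac{k-\alpha}R\Big)-R^m\int_{B_\phi}g .
\]

\begin{theorem}\label{lattice}
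Let $m\ge2$ and let $\phi$ be a random perturbation of any $\phi_0\in\G$. Almost surely, for every $\eps>0$ there are $C$ and $J$ such that
\[
|\Delta(R,\alpha,g)|\le C\|g\|_{C^J}R^{(m-1)/2+\eps}\qquad\text{for all }R\ge1,\ \alpha\in\RR^m,\ g\in C^\infty(\RR^m).
\]
In particular, $\#\big(\ZZ^m\cap(\alpha+RB_\phi)\big)=\operatorname{vol}(B_\phi)R^m+O(R^{(m-1)/2+\eps})$ uniformly in $\alpha$.
\end{theorem}

The idea is that a large discrepancy forces several separated caps of the boundary, all of one size, to contribute at once. Perturbing the shape moves these caps almost independently. The event is therefore rare enough to survive a union bound over all dilations and centers.

\begin{proof}
Fix $\eps\in(0,1)$. In Step 6 we choose integers $K$ bounded by some $K_*=K_*(m,\eps)$. Freeze the coefficients with $|\beta|\ge2K_*$, and let $\xi$ denote the remaining ones. By compactness it is enough to let $\xi$ range over a small ball $\Xi$ about an arbitrary point. All functions below are smooth on the doubled ball.

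Let $R_0$ be a large power of $2$ and let $b=\lceil R_0^{\eps'}\rceil$. We write $X\lesssim Y$ for $X\ll b^CY$, where the exponent $C$ depends only on $m$ and $\eps$. At the end we take $\eps'<\eps/C$. We shall prove that, for large $J$ and uniformly over $\|g\|_{C^J}\le1$,
\begin{equation}\label{maximal}
\int_\Xi\ \sup_{\alpha,\ R_0\le R\le2R_0}|\Delta(R,\alpha,g)|\,d\xi\lesssim R_0^{(m-1)/2+\eps}.
\end{equation}
Only finitely many derivatives are used, and ``bounded derivatives'' refers to these.

To see that \eqref{maximal} suffices, let $e_j$, $j\in\ZZ^m$, be the Fourier basis of a large cube containing all the bodies. Then
\[
\sum_{R_0}\sum_jR_0^{-(m-1)/2-3\eps}(1+|j|)^{-J-m-1}\sup_{\alpha,\ R_0\le R\le2R_0}|\Delta(R,\alpha,e_j)|
\]
is integrable over $\Xi$, hence finite almost everywhere. Cutting off an arbitrary $g$ outside the bodies and expanding it in this basis gives the theorem, with $3\eps$ and $J+m+1$ in place of $\eps$ and $J$. Finally, apply Fubini's theorem to the frozen coefficients and let $\eps\to0$ along a sequence.

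\medskip\noindent\textbf{Step 1: reduction to exponential sums.}
Apply a partition of unity to $g$. Pieces supported away from the boundary contribute $O(1)$, by Poisson summation. After permuting and reflecting coordinates, each other piece is supported in a small box where the body is $\{(y,x_m):x_m\le f(y,\xi)\}$. Here $f$ is smooth, with negative definite Hessian in $y\in\RR^{m-1}$.

Write $\alpha=(\alpha',\alpha_m)$. Above $k\in\ZZ^{m-1}$ the dilated boundary has height $\alpha_m+Rf(y)$, where $y=(k-\alpha')/R$. Apply the Euler--Maclaurin formula of order $m$ in each such column. The remainders total $O(1)$. The integrals over the columns depend smoothly on $y$, so by Poisson summation they add up to the main term with error $O(1)$.

The boundary terms are smooth weights times periodic Bernoulli functions of the height. Put $H=R_0^{(m-1)/2}$. For the first Bernoulli function use Vaaler's approximation, majorizing the weight in the error term by a smooth cutoff. Truncate the Fourier series of the others at $H$, with error $O(1/H)$. Apart from $O(R_0^{m-1}/H)$, this leaves $O(\log R_0)$ terms $O(|S|/M)$, where $1\le M\le H$ and
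\begin{equation}\label{primal}
S=\sum_{M\le\ell<2M}a_\ell\sum_{k\in\ZZ^{m-1}}w(y,\xi)\,e\big(\ell(\alpha_m+Rf(y,\xi))\big),\qquad y=\frac{k-\alpha'}R .
\end{equation}
Here $|a_\ell|\le1$, and $w$ is smooth and compactly supported in the chart. We must bound $S$, in the sense of \eqref{maximal}, by $MR_0^{(m-1)/2+\eps}$.

Poisson summation in $k$ and a long enough stationary phase expansion give $S=(R_0/M)^{(m-1)/2}S^*+O(1)$, where
\begin{equation}\label{dual}
S^*=\sum_{M\le\ell<2M}\ \sum_{\nu\in\ZZ^{m-1}}w_\ell(\theta,\xi,R)\,e\big(\ell(\alpha_m-\theta\cdot\alpha'+R(f(y,\xi)-\theta\cdot y))\big),\qquad\theta=\frac\nu\ell .
\end{equation}
Now $y=y(\theta,\xi)$ solves $\nabla f(y,\xi)=\theta$. The amplitudes have bounded derivatives and vanish unless $y$ lies in the support of $w$. The trivial bound $S^*\ll M^m$ disposes of $M\le R_0^{\eps/m}$. So we may write
\[
R_0=M^A,\qquad 2/(m-1)\le A\le m/\eps .
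\]

\medskip\noindent\textbf{Step 2: a common form.}
By periodicity it is enough to consider $t=(\alpha,R)\in T=[0,1]^m\times[R_1,R_1+1]$ for each integer $R_1\in[R_0,2R_0)$. We distinguish two cases.
\begin{itemize}
\item \emph{Dual case}, $A\ge3/2$. We use \eqref{dual}, put $L=M$, and call $x=\nu/\ell$ the \emph{node} of a term.
\item \emph{Primal case}, $A<3/2$, which occurs only for $m\ge3$. We use \eqref{primal}, put $L=R_0$, and call $x=k/R_1$ the node. Then $y=x+O(1/R_0)$, and we put $\theta=\nabla f(y)$.
\end{itemize}
In both cases the terms have the form $a_{\ell,x}(\xi,t)\,e(\ell\Psi(x,\xi,t))$, where the amplitudes have bounded derivatives and
\begin{equation}\label{derivs}
\nabla_{\alpha'}\Psi=-\theta,\qquad\partial_{\alpha_m}\Psi=1,\qquad\partial_R\Psi=f(y)-\theta\cdot y,\qquad\nabla_\xi\Psi=R\,(\nabla_\xi f)(y,\xi).
\end{equation}
In both cases the required bound for the sum is $\Lambda=ML^{(m-1)/2}$.

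For a half-open cube $Q\subset\RR^{m-1}$, let $S_Q$ be the sum of the terms with nodes in $Q$. If $Q$ has side $\delta\ge1/L$, there are $O(M(L\delta)^{m-1})$ such terms. Put $\delta_0=\min(M,R_0)^{-1/2}$. We claim that
\begin{equation}\label{bottom}
|S_Q|\lesssim\Lambda\qquad\text{if $Q$ has side at most }\delta_0 .
\end{equation}
Counting terms proves this, except in the primal case with $M<R_0$. There, fix $\ell$. By Fourier inversion, at the cost of a factor $(\log R_0)^{m-1}$, we may replace the indicator of $Q$ by a smooth bump at scale $\delta_0$ times a character in $k$. Apply Poisson summation. Only $O((M\delta_0)^{m-1})$ frequencies are not negligible, and stationary phase bounds each by $O((R_0/M)^{(m-1)/2})$. Summing over $\ell$ gives \eqref{bottom}.

\medskip\noindent\textbf{Step 3: broad--narrow decomposition.}
Start with unit cubes and repeatedly divide each cube into $b^{m-1}$ equal children. To each side length $\delta>\delta_0$ we attach an integer $K=K(\delta)\le K_*$. For a cube $Q$ of side $\delta$,
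\begin{equation}\label{broad}
|S_Q|\le C\max_{Q'}|S_{Q'}|+b^{m-1}\max_{Q_1,\dots,Q_K}\prod_{i=1}^K|S_{Q_i}|^{1/K}.
\end{equation}
Here $Q'$ ranges over the children, and $Q_1,\dots,Q_K$ over children whose centers are at mutual distance at least $C_1\delta/b$. The constant $C$ depends only on $m,K_*,C_1$.

To prove \eqref{broad}, choose $Q_i$ successively to maximize $|S_{Q_i}|$ among the children that are this far from all earlier choices. The children close to a chosen one give the first term. Every other child contributes at most $|S_{Q_K}|$. If the selection stops early, there are no other children.

Such a tuple is separated by a single integer linear form. Put $\lambda_q(x)=\sum_{j=1}^{m-1}q^{j-1}x_j$ for integers $1\le q\le mK_*^2$. By Lagrange interpolation, each vector $v$ has $|\lambda_q(v)|\ge c(m,K_*)|v|$ for all but at most $m-2$ values of $q$. So if $C_1$ is large, some $\lambda=\lambda_q$ maps $Q_1,\dots,Q_K$ to intervals at mutual distance at least $\delta/b$. The map $x\mapsto(\lambda(x),x_2,\dots,x_{m-1})$ preserves $\ZZ^{m-1}$.

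There are $O(1/\eps')$ scales above $\delta_0$, so iterating \eqref{broad} loses only a constant. In view of \eqref{bottom} and H\"older's inequality, it suffices to prove for each $\delta\in(\delta_0,1]$ that
\begin{equation}\label{goal}
\sum_{R_1}\ \sum_Q\ \sum_{Q_1,\dots,Q_K}\int_\Xi\sup_{t\in T}|\Pi|^2\,d\xi\lesssim\Lambda^{2K},\qquad\Pi=\prod_{i=1}^KS_{Q_i}.
\end{equation}
The number of summands is $\lesssim R_0\delta^{1-m}$.

\medskip\noindent\textbf{Step 4: averaging over the shape.}
Fix a summand and a node $x^0\in Q$. Define $y^0$ and $\theta^0=\nabla f(y^0)$ by $y^0=x^0$ in the primal case and by $\theta^0=x^0$ in the dual case. Consider the vector fields
\[
W_0=\frac{\partial_{\alpha_m}}M,\qquad W_j=\frac{\partial_{\alpha_j}+\theta^0_j\partial_{\alpha_m}}{M\delta}\quad(1\le j<m),\qquad W_m=\frac{\partial_R-y^0\cdot\nabla_{\alpha'}-f(y^0)\partial_{\alpha_m}}{M\delta^2}.
\]
They are constant in $t$, smooth in $\xi$, and bounded because $M\delta^2\ge1$. They span a parallelepiped of volume $(M\delta)^{-m-1}$. By \eqref{derivs},
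\[
MW_0\Psi=1,\qquad MW_j\Psi=\frac{\theta_j^0-\theta_j}\delta,\qquad MW_m\Psi=\frac{f(y)+\nabla f(y)\cdot(y^0-y)-f(y^0)}{\delta^2}.
\]
For nodes in $Q$ these are bounded, with bounded $\xi$-derivatives. Two or more of the fields applied to $M\Psi$ give $0$ in the dual case and $O(1/(R_0M\delta^4))=O(1)$ in the primal case, again with all $\xi$-derivatives. So applying the fields to $\Pi$ only replaces its amplitudes by others with bounded $\xi$-derivatives. Sobolev's inequality on translates of the parallelepiped gives
\begin{equation}\label{sobolev}
\sup_{t\in T}|\Pi|^2\ll(M\delta)^{m+1}\sum_{|\beta|\le m+1}\int_{T'}|W^\beta\Pi|^2\,dt ,
\end{equation}
where $T'$ is a neighborhood of $T$ of fixed width.

Fix $t$, insert a smooth cutoff in $\xi$, and expand $\int|W^\beta\Pi|^2d\xi$. Each pair of tuples $(\ell_i,x_i)_{i\le K}$ and $(\ell_i',x_i')_{i\le K}$, with $x_i,x_i'\in Q_i$, gives an oscillatory integral with phase $\Phi(\xi)=\sigma(\Psi(\cdot,\xi,t))$. Here
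\[
\sigma(G)=\sum_{i=1}^K\big(\ell_iG(x_i)-\ell_i'G(x_i')\big),\qquad\|\sigma\|=\sup\{|\sigma(G)|:\|G\|_{C^{2K}}\le1\}.
\]
Every derivative of $\Phi$ is $O(R_0\|\sigma\|)$. We claim that also $|\nabla\Phi(\xi)|\gg R_0\|\sigma\|$ at every $\xi$. Put $z=(y,f(y))$. Differentiating $\phi_\xi(z)=1$ and using \eqref{derivs},
\[
\partial_{\xi_\beta}\Psi=-Rc_\beta\,\frac{|z|^2}{\partial_m\phi_\xi(z)}\,(z/|z|)^\beta .
\]
In the chart, $z$ and the node $x$ are smooth functions of $z/|z|$. Given $G$ with $\|G\|_{C^{2K}}\le1$, regard $G(x)\partial_m\phi_\xi(z)/|z|^2$ as a function of $z/|z|$, and extend it to $\RR^m$ with a cutoff. Kergin interpolation matches it at our $2K$ nodes by a polynomial of degree less than $2K$ with bounded coefficients. Hence $R\sigma(G)$ is a bounded linear combination of the derivatives $\partial_{\xi_\beta}\Phi$, which proves the claim.

By repeated integration by parts, the pairs with $\|\sigma\|>b/R_0$ contribute $O(1)$ in total. Let $\mathcal N$ be the largest number of unprimed tuples with $\|\sigma\|\le b/R_0$ for a given primed tuple. By \eqref{sobolev}, the left side of \eqref{goal} is
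\[
\lesssim R_0M^{m+1}\delta^2\,\big(M(L\delta)^{m-1}\big)^K\mathcal N .
\]
Write $\delta=M^{-\eta}$, so that $0\le\eta\le\frac12\min(1,A)$. It remains to choose $K$ so that $\mathcal N\lesssim M^\kappa$ with
\begin{equation}\label{need}
K\big(1+(m-1)\eta\big)-\kappa\ \ge\ m+1+A-2\eta .
\end{equation}

\medskip\noindent\textbf{Step 5: counting.}
Put $u=\lambda(x-x^0)/\delta$, and let $v$ stand for any of the $m-2$ transverse coordinates $(x_j-x_j^0)/\delta$, $j\ge2$. Put
\[
E_j=\min\{M,(R_0\delta^j)^{-1}\}=M^{\min(1,\,j\eta-A)},\qquad\omega=\frac M{L\delta}.
\]
For given $\ell$, each coordinate $u$ or $v$ of a node lies in a progression with spacing comparable to $\omega/M$. In the primal case this progression does not depend on $\ell$. The condition $\|\sigma\|\le b/R_0$ implies
\begin{equation}\label{system}
|\sigma(u^j)|\lesssim E_j\quad(0\le j<2K),\qquad|\sigma(vu^{j-1})|\lesssim E_j\quad(1\le j\le K).
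\end{equation}
When $m\ge3$ we shall arrange that
\begin{equation}\label{side}
E_K\le\omega .
\end{equation}
This holds if $(K-1)\eta\le A$ in the dual case, and if $(K-1)\eta\le1$ in the primal case. Then, given all $(\ell_i,u_i)$, Proposition \ref{moments}(c) confines each $v_i$ to an interval of length $\lesssim\omega/M$, which leaves $\lesssim1$ choices. So we need only count the tuples $(\ell_i,u_i)_{i\le K}$. By \eqref{system}, their moment vectors $(\sum_i\ell_iu_i^j)_{j<2K}$ lie in a box with sides $\lesssim E_j$.

Cover this box by unit cubes. By Proposition \ref{moments}(a), each cube allows $\lesssim1$ choices of the $\ell_i$ and confines each $u_i$ to an interval of length $\lesssim1/M$. In the dual case $\omega\ge1$, so there are $\lesssim1$ choices of the $u_i$. In the primal case the same follows from Proposition \ref{moments}(b) and \eqref{side}. Thus
\begin{equation}\label{count1}
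\mathcal N\lesssim\prod_{j<2K}\max(1,E_j).
\end{equation}
In the primal case there is a second bound. Cover the box by cubes of side $\omega$. By Proposition \ref{moments}(a), each allows $\lesssim1$ choices of the $u_i$. Given these, cover the range of the first $K$ moments by unit cubes, and use Proposition \ref{moments}(c) to count the $\ell_i$. This gives
\begin{equation}\label{count2}
\mathcal N\lesssim\prod_{j<2K}\max(1,E_j/\omega)\prod_{j<K}\max(1,E_j).
\end{equation}

\medskip\noindent\textbf{Step 6: the choice of $K$.}
Put $K_0=\lceil m+1+m/\eps\rceil$. If $2K_0\eta\le\min(1,A)$, take $K=K_0$. Then \eqref{side} holds, \eqref{count1} gives $\kappa=0$, and \eqref{need} follows. Otherwise $\eta$ is bounded below in terms of $m$ and $\eps$, so the following choices are bounded by some $K_*(m,\eps)$.

\emph{Case $m=2$.} Here $A\ge2\ge4\eta$. Let $K$ be the least integer with $(2K-1)\eta\ge A$, so $K\ge3$. By \eqref{count1} we may take
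\[
\kappa=\big((2K-1)\eta-A\big)+\big((2K-2)\eta-A\big)_+ .
\]
Then \eqref{need} reads $(K-3)(1-\eta)\ge((2K-2)\eta-A)_+$. If $K=3$, the right side is $0$. If $K\ge4$, it is at most $\eta\le1-\eta$.

\emph{Case $m\ge3$, dual.} Here $A\ge3/2\ge1+\eta$. Take $K=\lfloor A/\eta\rfloor\ge3$ and write $A=K\eta+s$ with $0\le s<\eta$. Then \eqref{side} holds and $K\eta\ge1$. Only the $K-1$ indices $j>K$ contribute to \eqref{count1}, so we may take $\kappa=(\eta-s)+(2\eta-s)+(K-3)$. The left side of \eqref{need} equals
\[
(m-3)K\eta+2A+3-3\eta\ \ge\ m+2A-3\eta\ \ge\ m+1+A-2\eta .
\]

\emph{Case $m\ge3$, primal.} Take $K=\lfloor1/\eta\rfloor+1\ge3$ and write $K\eta=1+s$ with $0<s\le\eta$. Then \eqref{side} holds. We have $\omega=M^\mu$ with $\mu=1-A+\eta\in(\eta-\frac12,1]$, and $E_{K+i}\le M^{\mu+s+(i-1)\eta}$. Since $(m-1)s\ge2s$, inequality \eqref{need} follows from
\begin{equation}\label{need2}
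\kappa\le K-3+\mu+2s+\eta .
\end{equation}

Suppose $\mu\ge0$, and use \eqref{count2}. Its first product has exponent at most $s+(s+\eta)+(K-3)(1-\mu)$. Its second has exponent at most $(K-3)\mu$, because $E_2\le1$ and $E_K\le\omega$. The total is $K-3+2s+\eta$, so \eqref{need2} holds.

Suppose $\mu<0$, and use \eqref{count1}. Only the indices $j=K+1,\dots,2K-1$ contribute, each with exponent at most $1$. If $\mu+s+\eta\ge0$, the first two contribute at most $s$ and $\mu+s+\eta$, which gives \eqref{need2}. If $\mu+s+\eta<0$, then $\eta<1/4$ and $K\ge5$. The first two contribute nothing and the third contributes at most $\eta$. So we may take $\kappa=K-4+\eta$, and \eqref{need2} holds again.

This proves \eqref{goal}, hence \eqref{maximal} and the theorem.
\end{proof}

\subsection{Calibration with a Generic Generator}

\begin{theorem}\label{upper}
Let $d\ge3$, let $\phi$ be a random perturbation of any $\phi_0\in\G$, and put $F(x,p)=\phi(x-p)$. Consider the regular approximation
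\[
G_n(u,p)=\int_{\{\phi\le u\}}g_{n,p}(z)\,dz .
\]
Almost surely, for every $\K$ and every $\eps>0$,
\[
\mathcal E_n(F,G)=O(n^{-d/4+\eps}).
\]
\end{theorem}

\begin{proof}
Regularity follows from $G_n(u,p)=u^{m/2}\int_{B_\phi}g_{n,p}(\sqrt u\,x)\,dx$. Fix $\phi$ for which Theorem \ref{lattice} holds. For $1/n\le u\le\log^2n$, put $g(x)=g_{n,p}(\sqrt u\,x)$. By \eqref{local} and homogeneity,
\[
\PP_p\big(n\phi(\hat p_n-p)\le u\big)-G_n(u,p)=n^{-m/2}\Delta(\sqrt{nu},np,g)+O(n^{-d/2}).
\]
Since $\|g\|_{C^J}\ll\log^Jn$ uniformly on $\K$, the right side is $O(n^{-m/2+(m-1)/4+\eps})=O(n^{-d/4+\eps})$.

For $u<1/n$, both terms on the left are $O(n^{-m/2})$, and $m/2\ge d/4$. Beyond $u=\log^2n$, both vary by less than any power of $1/n$.
\end{proof}

\textit{Remark}: Randomness is used only to find the generator. It is drawn once, before any data are seen. After that, the statistic is a fixed function of the counts.

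\subsection{Lower Bounds}

The next theorem adapts the classical Fourier argument for lower bounds on lattice discrepancy; see \cite{Kendall, IKKN}.

\begin{theorem}\label{lower}
Let $F(x,p)$ be $\phi(x-p)$ with $\phi\in\G$, or a smooth Bregman divergence in either order of its arguments. For every regular approximation $G$ and all large $n$,
\[
\mathcal E_n(F,G)\gg n^{-d/4}.
\]
\end{theorem}

\begin{proof}
Put $R=\sqrt n$. Fix $p^0$ in the interior of $\K$, and take $p_n\in n^{-1}\ZZ^m$ with $p_n=p^0+O(1/n)$. Let $T_n=nF(\hat p_n,p_n)$ under $p_n$. In $C^\infty$ on compact sets avoiding $0$,
\[
\sqrt{nF(p_n+z/R,\,p_n)}=\gamma(z)+\gamma_1(z)/R+O(R^{-2}),
\]
where $\gamma^2\in\G$ and $\gamma_1$ is homogeneous of degree $2$. Let $h$ be the support function of $\{\gamma\le1\}$, and let $h_0$ be its minimum on $\ZZ^m\setminus\{0\}$. Take a nonzero $\psi\ge0$ in $C_c^\infty(0,\infty)$, supported so close to $0$ that $|h_0\gamma_1|\le1/6$ wherever $\psi(\gamma)\ne0$. Put $\chi_n(u)=\psi(\sqrt u)\,e(h_0R\sqrt u)$.

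By \eqref{local} and Poisson summation,
\[
\EE\chi_n(T_n)=\sum_{\nu\in\ZZ^m}\int a_n(z)\,e\big(R(h_0\gamma(z)-\nu\cdot z)\big)\,dz+O(n^{-d/2}),
\]
where $a_n\to a=\psi(\gamma)\,\varphi_{p^0}\,e(h_0\gamma_1)$ in $C_c^\infty$. Since $h(\nabla\gamma)=1$, the phases with $h(\nu)\ne h_0$ have gradient $\gg R(1+|\nu|)$, and their total is negligible.

For each of the finitely many $\nu$ with $h(\nu)=h_0$, the critical set is one ray. On it the phase is zero and the transverse Hessian is positive definite. By stationary phase the term equals
\[
e\big(\tfrac{m-1}8\big)R^{-(m-1)/2}\Big(\int_{\rm ray}a\,\rho_\nu+o(1)\Big)
\]
with a positive density $\rho_\nu$. As $\operatorname{Re}a\ge|a|/2$, these terms do not cancel. Hence $|\EE\chi_n(T_n)|\gg R^{-(m-1)/2}$.

On the other hand, $\EE\chi_n(T_n)=-\int\chi_n'(u)\,\PP(T_n\le u)\,du$. By regularity and integration by parts, $\int\chi_n'(u)G_n(u,p_n)\,du$ is smaller than any power of $1/n$. Since $\int|\chi_n'|\ll R$, we obtain $\mathcal E_n\gg R^{-(m+1)/2}=n^{-d/4}$.
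\end{proof}

The usual generators stay polynomially above this bound once $d\ge11$.

\begin{theorem}\label{separable}
Let $d\ge5$ and $\phi(x)=\sum_{j=1}^d\phi_1(x_j)$, where $\phi_1$ is smooth with $\phi_1''>0$ on $(0,1)$. Let $F(x,p)=D_\phi(x,p)$, and suppose the uniform distribution $p^0$ is interior to $\K$. For every regular approximation $G$ and all large multiples $n$ of $d$,
\[
\mathcal E_n(F,G)\gg n^{-(d+5)/6}.
\]
If $\phi_1'''(1/d)=0$, as for the $L^2$ loss, then $\mathcal E_n(F,G)\gg1/n$ for these $n$.
\end{theorem}

\begin{proof}
Rescale so that $\phi_1''(1/d)=2$. Put $R=\sqrt n$, $z=R(x-p^0)$ and $z_d=-\sum_{j<d}z_j$. In $C^\infty$ on compact sets,
\[
n^2D_\phi(x,p^0)=n\sum_{j\le d}z_j^2+RP_3(z)+P_4(z)+O(1/R),\qquad P_3(z)=\tfrac16\phi_1'''(1/d)\sum_{j\le d}z_j^3,
\]
where $P_4$ is a quartic form. For $x\in n^{-1}\ZZ^m$, the first term is an integer and $Rz\in\ZZ^m$. Replacing $p^0$ by $p$ in the second argument adds a constant and subtracts $n(\nabla\phi(p)-\nabla\phi(p^0))\cdot Rz$.

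Given $z^0\ne0$ and $\zeta^0\in\RR^m$, we can choose $p_n$ with
\[
R(p_n-p^0)\to z^0,\qquad n\big(\nabla\phi(p_n)-\nabla\phi(p^0)\big)\in\ZZ^m+R^{-2/3}\zeta^0 .
\]
Take $\chi_n(u)=\psi(u)e(nu)$, where $0\le\psi\in C_c^\infty(0,\infty)$ and $\psi(\sum_j(z_j^0)^2)>0$. With $T_n$ as in the previous proof,
\[
|\EE\chi_n(T_n)|=\Big|\sum_\nu\int a_n(z)\,e\big(RP_3(z)-(R\nu+R^{1/3}\zeta^0)\cdot z\big)\,dz\Big|+O(n^{-d/2}).
\]
Here $a_n\to a=\psi(\sum_j(z_j-z_j^0)^2)\,\varphi_{p^0}(z-z^0)\,e(P_4(z))$ in $C_c^\infty$, and $a(0)\ne0$. The terms outside a fixed finite set of $\nu$ are negligible.

If $P_3=0$, take $\zeta^0=0$, and take $z^0$ and the support of $\psi$ close to $0$. The sum then tends to $\int a\ne0$.

If $P_3\ne0$, the Fourier transform of $e(P_3)$ is
\[
\mathcal A(\zeta)=c\int_\RR\prod_{j=1}^d\operatorname{Ai}\big(c'(\zeta_j+s)\big)\,ds,\qquad\zeta_d=0,
\]
with nonzero constants $c,c'$. This follows by inserting Gaussian factors and passing to the limit, since the Airy function lies in $L^d(\RR)$ for $d>4$. For the same reason $\mathcal A$ is continuous and vanishes at infinity. Choose $\zeta^0$ with $\mathcal A(\zeta^0)\ne0$. The $\nu$-th integral is
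\[
R^{-m/3}\int\hat a_n(\zeta)\,\mathcal A\big(\zeta^0+R^{2/3}\nu-R^{-1/3}\zeta\big)\,d\zeta ,
\]
so the sum equals $R^{-m/3}(a(0)\mathcal A(\zeta^0)+o(1))$.

In both cases we conclude as in Theorem \ref{lower}, now with $\int|\chi_n'|\ll n$.
\end{proof}

\section{Discussion}

\subsection{DRSO and Ambiguity Set}

Let $\K$ be convex, let $\phi$ satisfy Theorem \ref{upper}, and fix a level $\tau\in(0,1)$. The function $G_n(u,q)$ is a polynomial in $n^{-1/2}$ with coefficients smooth in $(u,q)$, and its constant term has positive $u$-derivative. By the implicit function theorem, for large $n$ the equation $G_n(r,q)=\tau$ has a solution $r_n(q)$ that is bounded in $C^2$ near $\K$. Define
\[
\mathcal P_n=\{q\in\K:\ n\phi(\hat p_n-q)\le r_n(q)\}.
\]
\begin{itemize}
\item The set $\mathcal P_n$ is convex for all large $n$, whatever the data. Indeed $\phi$ is strongly convex, so $n\phi(\hat p_n-q)-r_n(q)$ is convex in $q$. The worst-case expected loss over $\mathcal P_n$ is therefore a convex program.
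\item By Theorem \ref{upper},
\[
\sup_{p\in\K}\big|\PP_p(p\in\mathcal P_n)-\tau\big|=O(n^{-d/4+\eps}).
\]
The error is $o(1/n)$ from $d=5$ on, and $o(n^{-2})$ from $d=9$ on.
\item On the event $p\in\mathcal P_n$, the robust objective bounds the true expected loss of every decision.
\end{itemize}
For the purpose of calibration, this gives a rule for selecting the generator. Choose any $\phi_0\in\G$ that suits the application, and perturb it slightly at random. Within the classes of Theorem \ref{lower}, no other choice has a better exponent.

\subsection{Future Work}

Our optimal divergences have the form $D_\phi(x-p,0)$. We do not know whether a smooth Bregman divergence $D_\phi(x,p)$ attains the exponent $d/4$. Its small balls are nearly ellipsoids, while Step 4 needs perturbations of high degree. For the same reason, Theorem \ref{lattice} does not settle G\"otze's conjecture on ellipsoids. It also says nothing about any particular body, such as the disc.

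The constants are not explicit, and we have not tracked their dependence on $d$, on $\K$ or on the size of the perturbation. Finally, the lower bound uses curvature. Suitably irrational polytopes have much smaller lattice discrepancy \cite{Skriganov}. On a finite sample space the Wasserstein--Bregman balls of \cite{GHY} are polytopes, and their calibration error is a natural next question.

\begin{thebibliography}{99}
\bibitem{BG} J.~Bourgain and L.~Guth. Bounds on oscillatory integral operators based on multilinear estimates. \emph{Geom. Funct. Anal.}, 21:1239--1295, 2011.
\bibitem{Gaunt} R.~E. Gaunt. Bounds for the chi-square approximation of the power divergence family of statistics. arXiv:2107.00535, 2021.
\bibitem{GU} F.~G\"otze and V.~V. Ulyanov. Asymptotic distribution of $\chi^2$-type statistics. Preprint 03-033, Universit\"at Bielefeld, 2003.
\bibitem{Guo} J.~Guo. On lattice points in large convex bodies. \emph{Acta Arith.}, 151:83--108, 2012.
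\bibitem{GHY} X.~Guo, J.~Hong, and N.~Yang. Ambiguity set and learning via Bregman and Wasserstein. arXiv:1705.08056, 2017.
\bibitem{HL} S.~He and H.~Lam. Higher-order expansion and Bartlett correctability of distributionally robust optimization. arXiv:2108.05908, 2021.
\bibitem{Hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.
\bibitem{Huxley} M.~N. Huxley. Exponential sums and lattice points III. \emph{Proc. London Math. Soc.}, 87:591--609, 2003.
\bibitem{IKKN} A.~Ivi\'c, E.~Kr\"atzel, M.~K\"uhleitner, and W.~G. Nowak. Lattice points in large regions and related arithmetic functions: recent developments in a very classic topic. arXiv:math/0410522, 2004.
\bibitem{Jarnik} V.~Jarn\'ik. \"Uber Gitterpunkte in mehrdimensionalen Ellipsoiden. \emph{Math. Ann.}, 100:699--721, 1928.
\bibitem{Kelmer} D.~Kelmer. On the mean square of the remainder for the Euclidean lattice point counting problem. \emph{Israel J. Math.}, 2017.
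\bibitem{Kendall} D.~G. Kendall. On the number of lattice points inside a random oval. \emph{Quart. J. Math.}, 19:1--26, 1948.
\bibitem{Kergin} P.~Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory}, 29:278--293, 1980.
\bibitem{Micchelli} C.~A. Micchelli. A constructive approach to Kergin interpolation in $\RR^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.}, 10:485--497, 1980.
\bibitem{PU} N.~Puchkin and V.~Ulyanov. Inference via randomized test statistics. arXiv:2112.06583, 2021.
\bibitem{Schmidt} W.~M. Schmidt. A metrical theorem in geometry of numbers. \emph{Trans. Amer. Math. Soc.}, 95:516--529, 1960.
\bibitem{Skriganov} M.~M. Skriganov. Ergodic theory on $SL(n)$, Diophantine approximations and anomalies in the lattice point problem. \emph{Invent. Math.}, 132:1--72, 1998.
\bibitem{UZ} V.~V. Ulyanov and V.~N. Zubov. Refinement on the convergence of one family of goodness-of-fit statistics to chi-squared distribution. \emph{Hiroshima Math. J.}, 39:133--161, 2009.
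\bibitem{Vaaler} J.~D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.}, 12:183--216, 1985.
\bibitem{Yarnold} J.~K. Yarnold. Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set. \emph{Ann. Math. Statist.}, 43:1566--1580, 1972.
\end{thebibliography}

\end{document}
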